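# Exact Propagation of Belief Functions with Closed Focal Elements in Qualitative Markov Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Propagation in a qualitative Markov tree implements Dempster's rule at a cost exponential in the size $k$ of the largest partition. This article shows that a Helly number can replace $k$ in the exponent, up to logarithmic factors. We assume that the focal elements at each node belong to a family of sets closed under intersection, that projection between neighbors respects these families, and that closures can be computed. We propagate only the commonality numbers of the sets at which the Möbius function of the family does not vanish. This gives the exact normalizing constant and the exact plausibility of every set in the families, at a cost per node polynomial in $k$ and in the number $e$ of sets retained. We prove that $2^h-1\le e\le k^{1+h\ln k}$, where $h$ is the Helly number of the family, and that any continuous message into a coarser partition needs at least $e-1$ real numbers.*

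*We then consider trees with at most $w$ variables per node, each variable having a fixed number $d$ of values. The evidence is definable from a fixed set of relations that includes observations of single variables. If an idempotent weak near-unanimity operation preserves the relations, the combined belief function for each variable can be computed exactly in time $2^{O(w^{d+2})}$ times a polynomial in the input length. Otherwise, doubly exponential dependence on $w$ is unavoidable for continuous messages and, under the exponential time hypothesis, for running time.*

KEYWORDS: ***belief functions, Dempster's rule, qualitative Markov trees, closure systems, Möbius function, Helly number, constraint satisfaction, propagation of evidence***

## INTRODUCTION

Independent items of evidence represented by belief functions are combined by Dempster's rule (Shafer [1]). Shafer, Shenoy, and Mellouli [2, Theorem 6] showed that the combination can be carried out locally when the items bear on partitions arranged in a qualitative Markov tree. A message in their scheme is a belief function on one partition, so a partition with $k$ blocks calls for about $2^k$ numbers. For a node made up of $w$ variables with $d$ values each, this is $2^{d^w}$.

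Evidence often has a special logical form. Its focal elements may be intervals, or the solution sets of Horn rules or of linear equations. Such forms survive intersection and projection. They do not by themselves make the messages short, since a combination of Horn rules on $w$ variables can have doubly exponentially many focal elements.

In this article we determine how much of a message is needed. We suppose that the focal elements at each node lie in a family closed under intersection, and that the families at neighboring nodes project into each other. We ask for the normalizing constant and for the plausibilities of sets in the families. It turns out to be enough to propagate the commonality numbers of certain *essential* sets, which can be found without listing the family, given a routine for computing closures (Theorem 2). Across an edge into a coarser partition, no continuous encoding saves more than one number (Theorem 3). The number of essential sets lies between $2^h-1$ and $k^{1+h\ln k}$, where $h$ is the Helly number of the family (Theorem 1). When the families contain all subsets, $h=k$ and we recover the scheme of [2].

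For variables with a fixed finite set of values, this leads to a classification (Theorem 4). Fix any set of relations that allows observations of single variables, and admit all evidence definable from it. If the relations are preserved by an idempotent weak near-unanimity operation, the combined belief function for each variable can be computed at a cost quasi-polynomial in the size of the partitions. If they are not, doubly exponential dependence on $w$ remains necessary, for running time under the exponential time hypothesis.

Some restriction on the evidence is to be expected, for Dempster's rule is #P-complete (Orponen [3]). The fast Möbius transform of Kennes and Smets [4] brings the cost of a combination to order $k2^k$, and Bissig, Kohlas, and Lehmann [5] adapted it to trees. Chaveroche, Davoine, and Cherfaoui [6] restrict such transforms to intersections of focal elements. Grabisch [7] studied belief functions on lattices, and Denœux and Masson [8] obtained savings by confining focal elements to a family closed under intersection. These exact methods keep at least one number for each focal element of a combination, whereas ours may keep far fewer. Barnett [9] and Shafer and Logan [10] treat particular kinds of evidence by other means, and Wilson [11] gives a Monte Carlo approximation.

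The closest result on the multivariate side is that of Fichte et al. [12]. They show that projected model counting, a special case of our problem, can be done in time doubly exponential in the treewidth, and that this is optimal for unrestricted formulas under the exponential time hypothesis. Direct listing of relations does better when there are only $2^{\mathrm{poly}(w)}$ of them, the situation characterized by Berman et al. [13]. Our classification goes beyond that situation, which already excludes Horn rules.

We borrow several tools. Lemmas 1 and 2 are classical facts about Möbius functions (Rota [14], Lindström [15]), and Lovász and Saks [16] used the first in communication complexity. Shortening the tables of a dynamic program to the rank of a matrix is the idea of Bodlaender et al. [17], and discarding terms with zero Möbius coefficient is central in Dalvi and Suciu [18]. The proof of Theorem 1 combines Lemma 2 with the centerpoint argument familiar from cutting-plane methods (Basu and Oertel [19]). The classification uses structure theorems from Zhuk's proof [20] of the dichotomy for constraint satisfaction, which was also proved by Bulatov [21].

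In the next section we study essential sets and count them. The third section specializes to families of relations among variables. The fourth relates essential sets to belief functions. The final section presents the propagation scheme, the lower bound, and the classification.

## CLOSURE SYSTEMS

This section is purely combinatorial. We define essential sets, show how to find them, and relate their number to the Helly number.

### Closed Sets and Essential Sets

Let $\Theta$ be a finite nonempty frame, and let $\mathfrak P$ be a partition of $\Theta$ with $k$ blocks. As in [2], $\mathfrak P^*$ is the set of unions of blocks, and the *projection* $A^{\mathfrak P}$ of $A\subseteq\Theta$ is the union of the blocks that meet $A$. For $A\in\mathfrak P^*$, let $|A|$ be the number of blocks in $A$. A statement in square brackets stands for 1 if it is true and 0 if it is false.

A *closure system* on $\mathfrak P$ is a family $L\subseteq\mathfrak P^*$ that contains $\varnothing$ and $\Theta$ and is closed under intersection. Its members are the *closed* sets. The *closure* $\langle A\rangle$ is the smallest closed set containing $A$.

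Define integers $\nu(R)$, for nonempty closed $R$, by the recursion

$$\sum\{\nu(R')\mid R'\in L,\ \varnothing\ne R'\subseteq R\}=1. \tag{1}$$

Thus $-\nu(R)$ is the value at $(\varnothing,R)$ of the Möbius function of $L$. We call $R$ *essential* if $\nu(R)\neq0$. Let $\mathcal E$ be the set of essential sets and $e$ their number. Minimal nonempty closed sets are essential, so $e\ge1$.

Summing over all $B\in\mathfrak P^*$ with a given closure gives the formula

$$\nu(R)=\sum\{(-1)^{|B|+1}\mid B\in\mathfrak P^*,\ \langle B\rangle=R\}. \tag{2}$$

Indeed, the right-hand side satisfies (1), because the sum of $(-1)^{|B|+1}$ over the nonempty $B\subseteq R$ is 1. In particular, $|\nu(R)|\le 2^k$. If $L=\mathfrak P^*$, then $\nu(R)=(-1)^{|R|+1}$ and $e=2^k-1$.

LEMMA 1 *For closed sets $A$ and $W$,*

$$[A\cap W\neq\varnothing]=\sum\{\nu(R)\,[R\subseteq W]\mid R\in\mathcal E,\ R\subseteq A\}. \tag{3}$$

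*The matrix $M$ with entries $[A\cap W\ne\varnothing]$, indexed by the nonempty closed sets, has rank $e$.*

Proof If $A\cap W$ is empty, both sides of (3) vanish. Otherwise (3) is (1) for the closed set $A\cap W$. Hence $M=Z^{\mathsf T}\operatorname{diag}(\nu)Z$, where $Z$ has entries $[R\subseteq W]$. When the sets are ordered by size, $Z$ is triangular with unit diagonal. ■

EXAMPLE 1 *Let the blocks be the vertices of a tree, and let the closed sets be the connected sets. Intervals in an ordered frame are a special case. Since a tree has one more vertex than it has edges, (1) is solved by $\nu=1$ on single blocks, $\nu=-1$ on adjacent pairs, and $\nu=0$ elsewhere. So $e=2k-1$, although a star has more than $2^{k-1}$ closed sets.*

### Finding the Essential Sets

To use the essential sets we must be able to reach them without passing through all the closed sets. The next lemma, a consequence of Weisner's identity [22], makes this possible.

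LEMMA 2 *Suppose $R$ is essential and $P$ is a block contained in $R$. Then there is a set $R'$, essential or empty, such that $P\not\subseteq R'$ and $\langle R'\cup P\rangle=R$.*

Proof Extend (2) to the empty set, so that $\nu(\varnothing)=-1$. Then

$$\sum\{\nu(R')\mid R'\in L,\ \langle R'\cup P\rangle=R\}=\sum\{(-1)^{|B|+1}\mid B\in\mathfrak P^*,\ \langle B\cup P\rangle=R\}.$$

The right-hand side is zero, since adding or removing $P$ pairs off its terms. The term $R'=R$ on the left is nonzero, so some other term is nonzero too. The set $R'$ in that term does not contain $P$, for otherwise it would equal $R$. ■

We represent members of $\mathfrak P^*$ by strings of $k$ bits. An *operation* is an arithmetic operation or an operation on a bit.

LEMMA 3 *The essential sets and their coefficients $\nu(R)$ can be found with at most $k(e+1)$ computations of closures and $O(k^2e^2)$ further operations.*

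Proof We maintain a list of essential sets and a pool of candidates. Initially the list is empty and the pool consists of the closures of single blocks. For $s=1,\ldots,k$ in turn, we examine each candidate $R$ with $|R|=s$ that is not yet listed. We compute $1-\sum\nu(R')$, where the sum is over listed sets $R'\subsetneq R$. If the result is nonzero, we list $R$ with this coefficient and add to the pool the sets $\langle R\cup P\rangle$ for all blocks $P\not\subseteq R$.

Suppose that before stage $s$ the list holds exactly the essential sets with fewer than $s$ blocks, with their correct coefficients. By Lemma 2, every essential set with $s$ blocks is then in the pool. By (1), the number computed for a candidate $R$ is $\nu(R)$. So the list is also correct after stage $s$.

There are at most $k(e+1)$ candidates. Each is compared with at most $e$ listed sets, at a cost of $O(k)$ per comparison. ■

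### The Helly Number

The *Helly number* of $L$ is the least $h\ge1$ such that every family of closed sets with empty intersection has a subfamily of at most $h$ members with empty intersection. It measures how many closed sets can be jointly responsible for a contradiction. It cannot decrease when $L$ is enlarged. It is at most 2 in Example 1, and it equals $k$ when $L=\mathfrak P^*$.

THEOREM 1 *Let $L$ be a closure system with Helly number $h$ on a partition with $k$ blocks. Then every essential set is the closure of at most $1+h\ln k$ blocks, and*

$$2^h-1\ \le\ e\ \le\ k^{\,1+h\ln k}. \tag{4}$$

Proof Let $R$ be essential. Call a closed set $C\subseteq R$ *large* if $|C|>(1-1/h)|R|$. The set $R$ itself is large. Each large set omits fewer than $|R|/h$ blocks of $R$, so any $h$ large sets have a block in common. By the definition of $h$, some block $P$ lies in all the large sets.

Apply Lemma 2 with this block. The resulting set $R'$ does not contain $P$, so it is not large. Thus

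$$R=\langle R'\cup P\rangle,\qquad |R'|\le(1-1/h)|R|,$$

and $R'$ is essential or empty. Repeating the argument, we obtain sets $R=R_0\supsetneq R_1\supsetneq\cdots\supsetneq R_g=\varnothing$, and $R$ is the closure of the $g$ blocks chosen along the way. Since

$$1\le|R_{g-1}|\le k\exp(-(g-1)/h),$$

we have $g\le1+h\ln k$. Counting sequences of $\lfloor 1+h\ln k\rfloor$ blocks, with repetitions allowed, gives the upper bound in (4).

The lower bound is clear if $h=1$. Otherwise, the minimality of $h$ gives closed sets $C_1,\ldots,C_h$ with empty intersection such that any $h-1$ of them intersect. For nonempty $I\subseteq\{1,\ldots,h\}$, let $A_I$ be the intersection of the $C_i$ with $i\notin I$, an intersection of no sets being $\Theta$. Then $A_I$ is nonempty and closed, and

$$A_I\cap A_J\neq\varnothing\quad\text{if and only if}\quad I\cap J\ne\varnothing.$$

So $M$ contains the matrix $([I\cap J\neq\varnothing])$. By Lemma 1, applied to the system of all subsets of $\{1,\ldots,h\}$, that matrix has rank $2^h-1$. By Lemma 1 again, $M$ has rank $e$. ■

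## MULTIVARIATE CLOSURE SYSTEMS

We now turn to closure systems whose members are relations among variables. After two examples, we state the results we need from the theory of constraint satisfaction and use them to bound the Helly number.

### Operations and Relations

Let $D$ be a set with $d\ge2$ elements, let $V$ be a finite set of variables, and let $\Theta=D^V$. For $X\subseteq V$, the partition $\mathfrak P_X$ groups together the points that agree on $X$. We identify members of $\mathfrak P_X^*$ with relations $R\subseteq D^X$.

An operation $f:D^r\to D$ *preserves* $R$ if applying $f$ coordinatewise to any $r$ tuples of $R$ gives a tuple of $R$. The relations on $X$ preserved by $f$ form a closure system $L_X(f)$. A relation is *definable* from a set $\Gamma$ of relations if it can be obtained from members of $\Gamma$ and equality by conjunction and existential quantification. If $f$ preserves the members of $\Gamma$, it preserves every relation definable from them.

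The operation $f$ is *idempotent* if $f(a,\ldots,a)=a$ for all $a$, that is, if it preserves every singleton. It is a *weak near-unanimity operation* if $r\geq2$ and, for all $a$ and $b$,

$$f(b,a,\ldots,a)=f(a,b,a,\ldots,a)=\cdots=f(a,\ldots,a,b).$$

We abbreviate "idempotent weak near-unanimity operation" to WNU. Examples are minimum, median, and addition of three bits modulo 2.

EXAMPLE 2 *Let $D=\{0,1\}$, $f(a,b)=a\wedge b$, and $|X|=w\ge1$. The closed sets are the solution sets of Horn formulas. A subset $B$ of a closed set $R$ has closure $R$ exactly when it contains every tuple of $R$ that is not the meet of two other tuples of $R$. By (2), $R$ is essential exactly when it has no tuple that is such a meet, that is, when it is a chain. (This is a case of a general fact about convex geometries; see Edelman and Jamison [23].) Hence $w!\le e\le2^{w+1}w!$. For $w=6$ there are $18{,}731$ essential sets among the $2^{64}-1$ nonempty subsets.*

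*By contrast, consider the closed sets $\{v\mid v\not\ge u\}$, where $u$ ranges over the tuples with $\lfloor w/2\rfloor$ ones. They have $2^{\binom{w}{\lfloor w/2\rfloor}}$ distinct intersections. If each is the focus of a simple support function with mass $1/2$, all these intersections are focal elements of the combination.*

EXAMPLE 3 *Let $D=\{0,1\}$, $f(a,b,c)=a+b+c \bmod 2$, and $|X|=w$. The nonempty closed sets are the affine subspaces, and $h\le w+1$. They are the nonempty flats of a matroid, so all of them are essential (Rota [14]). Hence $e\ge2^{\lfloor w^2/4\rfloor}$, which is not bounded by any polynomial in $k=2^w$.*

### Results on Constraint Satisfaction

A WNU $f$ is *special* if $a\circ(a\circ b)=a\circ b$, where $a\circ b=f(a,\ldots,a,b)$. From any WNU on a finite set one can obtain a special WNU by composition (Maróti and McKenzie [24, Lemma 4.7]). Fix a special WNU $f$ of arity $r$, and call a relation closed if $f$ preserves it.

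A *box* is a product $\prod_{x\in X}D_x$ of nonempty closed subsets of $D$, called its *domains*. A *constraint* on the box is a closed subset of $\prod_{x\in Y}D_x$ for some $Y\subseteq X$, called its *scope*. An *instance* is a finite set of constraints. A relation is *subdirect* if its projection on each of its variables $x$ is all of $D_x$.

A *path* in an instance is a sequence $x_0,C_1,x_1,\ldots,C_l,x_l$ in which $x_{j-1}$ and $x_j$ belong to the scope of the constraint $C_j$. It *connects* $a_0$ to $a_l$ if there are values $a_1,\ldots,a_{l-1}$ such that each $C_j$ has a tuple with $x_{j-1}=a_{j-1}$ and $x_j=a_j$. Following Zhuk [20], we say that an instance is

- *cycle-consistent* if its constraints are subdirect and every path from a variable $x$ to itself connects each $a\in D_x$ to itself;
- *linked* if, for every variable $x$ occurring in it and all $a,b\in D_x$, some path from $x$ to itself connects $a$ to $b$;
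- *fragmented* if the variables occurring in it can be split into two nonempty sets so that no scope meets both;
- *irreducible* if every instance made up of projections of its constraints is fragmented, is linked, or has a subdirect set of solutions.

LEMMA 4 (Zhuk [20]) *For every box, at least one of the following statements holds.*

1. *There are a variable $x$ and a nonempty closed set $B\subsetneq D_x$ such that every cycle-consistent irreducible instance on the box that has a solution has one with $x\in B$.*
2. *For every $x$ with $|D_x|>1$, there is a homomorphism from $(D_x,f)$ onto $(\mathbb Z_p,\ a_1+\cdots+a_r)$ for some prime $p$.*

This combines Theorems 5.1, 5.5, and 5.6 of [20], numbered 4.1, 4.3, and 4.4 in an earlier preprint version. The first theorem says that a domain with more than one element has a nontrivial binary absorbing subuniverse, a nontrivial center, a nontrivial polynomially complete quotient, or a quotient as in statement 2. The second gives statement 1 if some domain has a subset of either of the first two kinds. The third gives statement 1, with $B$ a congruence class, if no domain has such a subset but some domain has a nontrivial polynomially complete quotient.

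We also need to know what happens when there is no WNU.

LEMMA 5 *Suppose $\Gamma$ contains $\{a\}$ for every $a\in D$ and is preserved by no WNU. Then there are disjoint nonempty sets $D_0,D_1\subseteq D$ such that, for every $l\ge1$ and every $\rho\subseteq\{0,1\}^l$, the relation*

$$\hat\rho=\bigcup\{D_{u_1}\times\cdots\times D_{u_l}\mid u\in\rho\}$$

*is definable from $\Gamma$.*

This is also known. The algebra of all operations preserving $\Gamma$ has a subalgebra with a quotient of at least two elements on which every operation is a projection ([24]; see Zhuk [25, Section 4]). Take $D_0$ and $D_1$ to be two of the classes. Then every operation preserving $\Gamma$ preserves $\hat\rho$, and this implies definability (Geiger [26]). The empty relation is definable from two distinct singletons.

### Bounding the Helly Number

Any polynomial bound on the Helly number will serve our purpose. We derive one from Lemma 4 by induction on the size of the domains, and we make no attempt to optimize its degree.

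LEMMA 6 *If $f$ is a WNU on a set with $d$ elements and $|X|\le w$, then $L_X(f)$ has Helly number $O(w^d)$. The implied constant depends only on $d$.*

Proof We may assume $f$ is special, since passing to a composition only enlarges $L_X(f)$. Let $H_s$ be the largest Helly number of the closed subsets of a box with at most $w$ variables whose domains have at most $s$ elements. Clearly $H_1=1$. Let $s\ge2$ and set

$$J=w2^s+H_{s-1}.$$

We will prove that

$$H_s\le wsJ+(w+1)H_{s-1}. \tag{5}$$

This gives $H_2=O(w^2)$, and then $H_s=O(w^s)$ by induction. All boxes below have at most $w$ variables and domains of size at most $s$. We regard a family of closed subsets of a box as an instance in which every scope is the full set of variables.

**Step 1.** *If every intersection of at most $J$ members of a family is subdirect, then the family is cycle-consistent and irreducible.*

Each member is subdirect. Suppose some path from $x$ to itself fails to connect $b$ to $b$. At each position on the path, record the variable and the set of values to which the initial part of the path connects $b$. If a record occurs twice, we can cut out the part between the two occurrences without changing the last record. So we may assume the path has fewer than $w2^s$ steps. The members on the path then have a common tuple with $x=b$. This tuple shows that the path connects $b$ to $b$, a contradiction. Hence the family is cycle-consistent.

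Next let $\mathcal I$ be an instance made up of projections of members, and suppose it is neither fragmented nor linked. Let $Y$ be the set of variables occurring in it. Form a graph on the pairs $(y,a)$ with $y\in Y$ and $a\in D_y$, joining two pairs when they occur together in a tuple of some constraint of $\mathcal I$. The constraints are subdirect and $\mathcal I$ is not fragmented, so every component contains a pair $(y,a)$ for each $y\in Y$. Since $\mathcal I$ is not linked, there are at least two components. Hence every component omits at least one value of each variable in $Y$.

Fix $x\in Y$ and $b\in D_x$. Choose a set $\mathcal I_0$ of at most $w$ constraints of $\mathcal I$ whose scopes cover $Y$ and form a connected hypergraph. Let $B_y$ be the set of values taken by $y$ in solutions of $\mathcal I_0$ with $x=b$. This set is closed, and it is nonempty because $w\le J$. All its values lie in the component of $(x,b)$, so $|B_y|\le s-1$. Also, $B_x=\{b\}$.

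Suppose $\mathcal I$ has no solution with $x=b$. Then it has no solution in the box $\prod_{y\in Y}B_y$. Some set $\mathcal I_1$ of at most $H_{s-1}$ of its constraints therefore has no solution in that box, and so $\mathcal I_0\cup\mathcal I_1$ has no solution with $x=b$. But these constraints are projections of at most $w+H_{s-1}\le J$ members of the family, whose intersection is subdirect. This contradiction shows that the solution set of $\mathcal I$ is subdirect.

**Step 2.** *If a box satisfies statement 2 of Lemma 4, its closed subsets have Helly number at most $(w+1)H_{s-1}$.*

The homomorphisms together give a homomorphism $\varphi$ from the box onto a product $G$ of at most $w$ groups of prime order. Each fiber of $\varphi$ is a box whose domains have at most $s-1$ elements. Idempotence forces $r\equiv1$ modulo each of the primes, so that $a+b+(r-2)c=a+b-c$ in $G$. Hence the image under $\varphi$ of a nonempty closed set is a coset of a subgroup of $G$.

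Given a family with empty intersection, we select members as follows, starting with none. As long as the selected members have a common point, we take the fiber containing that point and select at most $H_{s-1}$ further members that have no common point in this fiber. Each round strictly shrinks the image under $\varphi$ of the intersection of the selected members. This image is a coset or is empty, and $|G|$ has at most $w$ prime factors. So there are at most $w+1$ rounds.

**Step 3.** Now let $\mathcal R$ be a family of closed subsets of a box, with empty intersection. We shrink the box repeatedly and mark members of $\mathcal R$ as we go. At each stage we restrict all members to the current box and apply the first of the following rules that is available.

(a) If at most $J$ members have an intersection that is not subdirect, mark them. If this intersection is empty, stop. Otherwise replace each domain by the corresponding projection of the intersection.

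(b) If the box satisfies statement 1 of Lemma 4, replace $D_x$ by $B$.

(c) Otherwise, use Step 2 to mark at most $(w+1)H_{s-1}$ members with no common point in the box, and stop.

Every stage but the last reduces the sum of the domain sizes, so there are at most $w(s-1)+1\le ws$ stages. The number of members marked is therefore at most the right-hand side of (5).

Let $\mathcal G$ be the family of all members ever marked. We claim that if $\mathcal G$ has a common point in one of the boxes, then it has one in the next. Under rule (a) this holds because $\mathcal G$ includes the members marked at that stage. Under rule (b), rule (a) was unavailable. So the restriction of $\mathcal G$ to the current box is cycle-consistent and irreducible by Step 1, and statement 1 of Lemma 4 applies to it.

Since $\mathcal G$ has no common point in the last box, it has none in the first. This proves (5). ■

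COROLLARY *Under the hypotheses of Lemma 6, $L_X(f)$ has $2^{O(w^{d+2})}$ essential sets.*

Proof Apply Theorem 1 with $k\le d^w$ and $h=O(w^d)$. ■

## BELIEF FUNCTIONS

Here we fix our notation for belief functions and express projection in terms of essential sets. For interpretation, see Shafer [1].

### Basic Definitions

A belief function is given by a random nonempty subset $S$ of $\Theta$. The possible values of $S$ are its *focal elements*, and their probabilities are their *masses*. The belief, plausibility, and commonality functions are

$$\mathrm{Bel}(A)=\Pr[S\subseteq A],\qquad \mathrm{Pl}(A)=\Pr[S\cap A\ne\varnothing],\qquad Q(A)=\Pr[A\subseteq S].$$

Thus $\mathrm{Bel}(A^c)=1-\mathrm{Pl}(A)$. The *coarsening* to $\mathfrak P$ is the belief function given by $S^{\mathfrak P}$.

Independent items of evidence are represented by independent random sets. Let $U$ be their intersection, and let

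$$\kappa=\Pr[U\neq\varnothing].$$

Their combination by Dempster's rule exists when $\kappa>0$, and it is given by $U$ conditioned on being nonempty. We postpone this conditioning to the end of the computation, so intermediate random sets may be empty. For any independent random sets, the probability that their intersection contains $A$ is the product of the probabilities that each contains $A$.

### Belief Functions and Closure Systems

If $W$ is a random closed set and $A$ is closed, then taking expectations in (3) gives

$$\Pr[W\cap A\ne\varnothing]=\sum\{\nu(R)\Pr[R\subseteq W]\mid R\in\mathcal E,\ R\subseteq A\}. \tag{6}$$

The commonality numbers of essential sets therefore determine the plausibilities of closed sets, and they multiply under combination. They do not in general determine the distribution of $W$. We must check that they nevertheless suffice for projection.

Let $L$ and $L'$ be closure systems on partitions $\mathfrak P$ and $\mathfrak P'$, with essential sets $\mathcal E$ and $\mathcal E'$ and coefficients $\nu$ and $\nu'$. We call the systems *compatible* if $A^{\mathfrak P'}\in L'$ for every $A\in L$, and $A^{\mathfrak P}\in L$ for every $A\in L'$.

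Given a vector $q$ indexed by $\mathcal E$, define a vector $y$ indexed by $\mathcal E'$ by the equations

$$\sum\{\nu'(T')y(T')\mid T'\in\mathcal E',\ T'\subseteq T\}=\sum\{\nu(R)q(R)\mid R\in\mathcal E,\ R\subseteq T^{\mathfrak P}\} \tag{7}$$

for $T\in\mathcal E'$. This system is triangular with nonzero diagonal, so it can be solved in order of increasing $|T|$. We write $y=Cq$ and call the linear map $C$ the *transfer* from $L$ to $L'$.

LEMMA 7 *Suppose $L$ and $L'$ are compatible. Then for all $W\in L$ and $T\in\mathcal E'$,*

$$[T\subseteq W^{\mathfrak P'}]=\sum\{C(T,R)\,[R\subseteq W]\mid R\in\mathcal E\}. \tag{8}$$

Proof Since $T\in\mathfrak P'^*$ and $W\in\mathfrak P^*$,

$$[T\cap W^{\mathfrak P'}\neq\varnothing]=[T\cap W\ne\varnothing]=[T^{\mathfrak P}\cap W\ne\varnothing].$$

By compatibility, we can expand the left-hand side by (3) in $L'$ and the right-hand side by (3) in $L$. The result is (7), with $y(T')=[T'\subseteq W^{\mathfrak P'}]$ and $q(R)=[R\subseteq W]$. ■

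## PROPAGATION IN TREES

We can now describe the scheme. After proving it correct, we show that its messages are essentially as short as possible, derive the multivariate classification, and discuss its limits.

Consider a tree with $n$ nodes and a partition $\mathfrak P_i$ at each node $i$. Let $V_i$ be the set of neighbors of $i$. Removing a node $j$ leaves one branch for each $l\in V_j$. We use the definition of a qualitative Markov tree in the form supplied by [2, Lemma 2]:

(M) *For each $l\in V_j$, let $A_l$ belong to the field of sets generated by the partitions in the branch containing $l$. If a block of $\mathfrak P_j$ meets every $A_l$, then it meets their intersection.*

Each node $i$ has a closure system $L_i$ on $\mathfrak P_i$, and the systems at neighboring nodes are compatible. We attach the subscript $i$ to the associated $\mathcal E$, $\nu$, $k$, $e$, and $h$.

Any finite number of items of evidence may bear on node $i$, provided their focal elements are in $L_i$. All items are independent. Let $S_i$ be the intersection of the random sets at node $i$, and let $Q_i$ be the product of their commonality functions. Thus $Q_i(R)=\Pr[R\subseteq S_i]$ and $U=\bigcap_iS_i$.

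The input lists the focal elements and masses of each item. For each edge, it also tells which blocks of the two partitions meet. Let $F$ be the total number of focal elements listed.

### Computation for All the Partitions

The message $q_{j\to i}$ from $j$ to a neighbor $i$ is a vector indexed by $\mathcal E_i$. It is defined, starting from the leaves, by

$$q_{j\to i}=C_{j\to i}\Big(Q_j\prod_{l\in V_j-\{i\}}q_{l\to j}\Big). \tag{9}$$

Here the product is taken pointwise on $\mathcal E_j$, and $C_{j\to i}$ is the transfer from $L_j$ to $L_i$. When node $i$ has received all its messages, it can compute, for any $A\in L_i$,

$$p_i(A)=\sum\Big\{\nu_i(R)\,Q_i(R)\prod_{l\in V_i}q_{l\to i}(R)\ \Big|\ R\in\mathcal E_i,\ R\subseteq A\Big\}. \tag{10}$$

THEOREM 2 *Suppose a qualitative Markov tree has compatible closure systems at neighboring nodes, and all focal elements at each node are closed.*

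1. *For every node $i$, $p_i(\Theta)=\kappa$. If $\kappa>0$, the combination of all the evidence satisfies*
$$\mathrm{Pl}(A)=p_i(A)/p_i(\Theta)\qquad\text{for every }A\in L_i.$$
2. *A message to node $i$ consists of $e_i\le k_i^{\,1+h_i\ln k_i}$ numbers.*
3. *Let $k=\max k_i$ and $e=\max e_i$. All essential sets and all messages can be computed with $O(nke)$ computations of closures and $O((n+F)k^2e^2)$ further operations. Each value $\mathrm{Pl}(A)$ then takes $O(ke)$ operations.*

Proof Let $U_{j\to i}$ be the intersection of the $S_l$ over the nodes $l$ on $j$'s side of the edge $\{i,j\}$. Let $W_{j\to i}$ be its projection on $\mathfrak P_i$. We first verify the identities for sets that underlie the scheme of [2]:

$$W_{j\to i}=\Big(S_j\cap\bigcap_{l\in V_j-\{i\}}W_{l\to j}\Big)^{\mathfrak P_i},\qquad U^{\mathfrak P_i}=S_i\cap\bigcap_{l\in V_i}W_{l\to i}. \tag{11}$$

A block $P$ of $\mathfrak P_i$ meets $U_{j\to i}$ exactly when some block $P'\subseteq S_j$ of $\mathfrak P_j$ meets $P\cap\bigcap_{l\in V_j-\{i\}}U_{l\to j}$. By (M) at $j$, with $A_i=P$, the block $P'$ meets this intersection exactly when it meets $P$ and each $U_{l\to j}$. This means that $P'$ meets $P$ and is contained in each $W_{l\to j}$, which proves the first identity. The second follows directly from (M) at $i$.

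We now show, by induction on the number of nodes on $j$'s side of the edge, that $W_{j\to i}\in L_i$ and

$$q_{j\to i}(T)=\Pr[T\subseteq W_{j\to i}]\qquad\text{for }T\in\mathcal E_i. \tag{12}$$

Let $W$ be the set in parentheses in (11). By the induction hypothesis it is an intersection of members of $L_j$, so compatibility gives $W_{j\to i}\in L_i$. The sets intersected depend on disjoint groups of items and are therefore independent. Hence the product in (9) has the value $\Pr[R\subseteq W]$ at each $R\in\mathcal E_j$. Taking expectations in (8) gives (12).

In the same way, the product in (10) equals $\Pr[R\subseteq U^{\mathfrak P_i}]$. By (6),

$$p_i(A)=\Pr[U^{\mathfrak P_i}\cap A\neq\varnothing]=\Pr[U\cap A\ne\varnothing].$$

This proves statement 1. Statement 2 follows from Theorem 1.

For statement 3, we find the essential sets by Lemma 3 and evaluate the $Q_i$ on them in $O(Fke)$ operations. Each transfer takes $O(k^2e)$ operations to project the essential sets and $O(ke^2)$ to solve (7). All the products at node $j$ can be formed in $O((|V_j|+1)e)$ operations by storing partial products from both ends of the list of neighbors. Finally, (10) has at most $e$ terms. ■

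If the masses are rational, each number in a message is a probability whose denominator divides the product of the denominators of the masses. Since $|\nu_i|\le2^k$, the arithmetic involves only numbers of length polynomial in $k$ and the input length.

Longer messages give more than plausibilities of closed sets.

COROLLARY *Under the hypotheses of Theorem 2, fix $t\ge1$. With messages of at most $e^t$ numbers and $O((n+F)tk^2e^{t+1})$ operations in addition to the closures, we can compute*

$$\Pr[U\text{ meets each of }A_1,\ldots,A_t]$$

*for given $A_1,\ldots,A_t\in L_i$. If $\kappa>0$ and these sets partition $\Theta$, then $2^t$ such values determine the entire coarsening of the combined belief function to that partition.*

Proof Index the message by $t$-tuples of essential sets, the entry at $(T_1,\ldots,T_t)$ being $\Pr[T_1\cup\cdots\cup T_t\subseteq W_{j\to i}]$. Such probabilities still multiply under intersection of independent random sets.

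Multiplying $t$ copies of (8) and taking expectations shows that projection is accomplished by applying $C_{j\to i}$ in each of the $t$ positions. This takes at most $te^{t-1}$ transfers per message. Multiplying $t$ copies of (3) and taking expectations gives the required probability.

For the last assertion, the commonality number of the coarsening at a nonempty union of some of the $A_l$ is the probability that $U$ meets each of them, divided by $\kappa$. We obtain it by replacing the remaining $A_l$ with $\Theta$. Commonality numbers determine a belief function. ■

### The Length of Messages

Could some other encoding of the evidence give shorter messages? We consider an edge from $j$ to $i$ where $\mathfrak P_i$ is coarser than $\mathfrak P_j$. Edges leading into the separators of a multivariate tree are of this kind. For such an edge, compatibility implies $L_i\subseteq L_j$.

Suppose the only evidence is one belief function at $j$ and one at $i$, both with focal elements in $L_i$. A *continuous message of length $\ell$* is a continuous map $\sigma$ from the mass vectors $m$ of the evidence at $j$ into $\mathbb R^\ell$, such that $\sigma(m)$ and the evidence at $i$ always determine $\kappa$. The map need not be linear, and we place no limit on the work of computing or decoding it.

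THEOREM 3 *Every continuous message has length at least $e_i-1$, and hence at least $2^{h_i}-2$. The same holds if $\sigma(m)$ is required instead to determine the plausibilities of all sets in $L_i$ when there is no evidence at $i$.*

Proof Regard $m$ as a row vector, and let $M$ be the matrix of Lemma 1 for $L_i$. If the evidence at $i$ has the single focal element $A$, then $\kappa=(mM)(A)$. This is also the plausibility of $A$ under $m$. So under either requirement, $\sigma(m)$ determines $mM$.

The linear map $v\mapsto vM$ has rank $e_i$, and $(vM)(\Theta)$ is the sum of the entries of $v$. On the hyperplane where this sum is zero, the map therefore has rank $e_i-1$. Choose a subspace $H$ of the hyperplane, of dimension $e_i-1$, on which the map is injective.

Let $m_0$ be a mass vector with all entries positive. A small open ball around $m_0$ in $m_0+H$ consists of mass vectors, and $\sigma$ is continuous and injective on it. By invariance of domain, $\ell\ge e_i-1$. The second bound follows from Theorem 1. ■

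On these edges, the messages of Theorem 2 are thus within one number of the shortest possible. For a class of closure systems, the shortest length is quasi-polynomial in $k_i$ if and only if the Helly number is bounded by a polynomial in $\log k_i$.

### Multivariate Markov Trees

Fix a set $D$ with $d\ge2$ elements and a set $\Gamma$ of relations on $D$ containing every singleton $\{a\}$. The singletons allow us to record an observation of a variable.

A *$\Gamma$-problem of width $w$* consists of a tree and independent items of evidence at its nodes. Each node is a set $X$ of at most $w$ variables and carries the partition $\mathfrak P_X$ of $D^V$. The nodes containing any given variable form a subtree. Different branches at a node then share only variables of that node, so (M) holds. Each focal element is a relation on the variables of its node that is definable from $\Gamma$, and it is given by its table. The masses are rational.

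For the lower bound on time we use the exponential time hypothesis. By Impagliazzo, Paturi, and Zane [27], it implies that satisfiability of 3-CNF formulas with $c$ clauses cannot be decided in time $2^{o(c)}$.

THEOREM 4 *Let $D$ and $\Gamma$ be as above.*

1. *Suppose a WNU preserves $\Gamma$. Then for every $\Gamma$-problem of width $w$ we can compute $\kappa$ exactly. If $\kappa>0$, we can also compute exactly the plausibility of a given definable relation at a node, and the entire coarsening of the combined belief function to each single variable. The messages have $2^{O(w^{d+2})}$ numbers, and the time is $2^{O(w^{d+2})}$ times a polynomial in the input length.*
2. *Suppose no WNU preserves $\Gamma$. Then, with definable relations as the closed sets, a continuous message into a node of $w$ variables from a neighbor containing those variables has length at least $2^{2^w}-2$. Moreover, unless the exponential time hypothesis fails, no algorithm computes the plausibility of an event $x=a$ for all $\Gamma$-problems in time $2^{o(2^w)}$ times a polynomial in the input length. This is so even for problems with $\kappa=1$.*

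Proof Suppose $f$ is a WNU preserving $\Gamma$, and use the system $L_X(f)$ at node $X$. It contains the definable relations. The projection of a relation on $X$ to $\mathfrak P_Y$ is obtained by quantifying out the variables in $X-Y$ and leaving those in $Y-X$ free, so these systems are compatible. A closure is computed by applying $f$ until no new tuple appears, which takes time $2^{O(w)}$.

By the corollary to Lemma 6, $e=2^{O(w^{d+2})}$. Theorem 2 now gives $\kappa$ and the plausibilities. The $d$ events $x=a$ are closed and partition the frame, so the corollary to Theorem 2, with $t=d$, gives the coarsenings. This proves statement 1.

Now suppose no WNU preserves $\Gamma$, and use the notation of Lemma 5. The definable relations form compatible closure systems. Consider the $2^w$ relations $\hat\rho$ for which $\rho$ omits exactly one point of $\{0,1\}^w$. They have empty intersection, but every proper subfamily intersects. The Helly number is therefore at least $2^w$, and Theorem 3 gives the bound on messages.

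For the bound on time, we use the device of addressing clauses by binary strings, as in [12] and Lampis and Mitsou [28]. Take a 3-CNF formula in variables $y_1,\ldots,y_v$. By repeating clauses, we may assume that its clauses are indexed by the strings $z\in\{0,1\}^s$, where $2^s$ is at most twice the original number of clauses.

Form a star with center $\{x,z_1,\ldots,z_s\}$ and leaves $\{x,z_1,\ldots,z_s,y_i\}$. Choose $b_0\in D_0$ and $b_1\in D_1$. At leaf $i$ place two items of evidence. The first gives mass $1/2$ to each of the events $y_i=b_0$ and $y_i=b_1$. The second gives mass 1 to $\hat\rho_i$, where $\rho_i$ is the Boolean relation

> either $x=0$, or clause $z$ contains no literal in $y_i$ that the value of $y_i$ makes true.

The width is $s+2$. Each table has $d^{s+2}$ entries, so the problem has size polynomial in the size of the formula.

The first items choose a uniformly random truth assignment. Whatever they choose, $U$ contains a point with $x=b_0$, so $\kappa=1$. It contains a point with $x=b_1$ exactly when the assignment falsifies some clause. Thus $\mathrm{Pl}(x=b_1)<1$ if and only if the formula is satisfiable. Since $2^{s+2}$ is linear in the number of clauses, an algorithm of the stated speed would contradict the hypothesis. ■

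In terms of the size $k=d^w$ of the largest possible partition, statement 1 replaces the factor $2^k$ by $2^{O((\log k)^{d+2})}$.

### The Generality of the Scheme

UNRESTRICTED EVIDENCE If $L_i=\mathfrak P_i^*$ at every node, then (9) and (10) are the scheme of [2] written in terms of commonality numbers. We gain nothing in this case, and the transfers are better done by the fast transforms of [4]. Theorem 3 shows that the exponential length of the messages is then necessary. Nor does our scheme subsume the algorithms of Barnett [9] and Shafer and Logan [10]. Their evidence includes complements of singletons, whose intersections give all subsets, and they exploit a different kind of structure.

PROJECTED COUNTING Suppose we are given nonempty constraints from $\Gamma$, a tree decomposition with at most $w$ variables per node, and a set $Y$ of variables. Give each constraint mass 1. For each $y\in Y$, add an item that gives mass $1/d$ to each event $y=a$. Then $d^{|Y|}\kappa$ is the number of assignments to $Y$ that extend to solutions. When a WNU preserves $\Gamma$, Theorem 4 therefore replaces the doubly exponential factor in the algorithm of Fichte et al. [12] by $2^{O(w^{d+2})}$.

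ARBITRARY QUERIES The scheme does not report the plausibility of every subset at a node, and this limitation cannot be removed, even for Horn evidence. Take a formula as in the proof of Theorem 4, with $s\ge1$, and use a single node with $w=2s$ binary variables. For each clause $z$, let $u_z$ be the string $z$ followed by its complement. The tuples $u_z$ are pairwise incomparable.

Let the $i$th item of evidence choose a truth value for $y_i$ at random and assert the relation

$$\{u\mid u\not\ge u_z\text{ for every clause }z\text{ made true by that value}\}.$$

This is a Horn relation containing the zero tuple, so $\kappa=1$. We have $u_z\in U$ exactly when clause $z$ is false. The set of all the $u_z$ therefore has plausibility less than 1 exactly when the formula is satisfiable. Under the exponential time hypothesis, this plausibility cannot be computed in time $2^{o(2^{w/2})}$ times a polynomial in the input length.

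THE REMAINING GAPS Theorem 3 fixes the length of messages in terms of $e$, but our estimates of $e$ leave room. The lower bound in (4) is attained by unrestricted evidence, and Example 3 shows that $e$ can be as large as $k^{\Omega(h)}$. We have not determined whether the factor $\ln k$ in the exponent of the upper bound is needed. Similarly, Example 3 shows that the exponent $d+2$ in Theorem 4 cannot in general be lowered below 2, and we do not claim that $d+2$ is best possible.
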